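# When Pref-MH Climbs a Ladder: Exact and Near-Optimal Sharpening From Preference Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pref-MH algorithm samples exactly from a tilted distribution $p_0e^{s}$ using only the votes of a Bradley–Terry judge with latent score $s$. The judge's noise fixes the strength of this tilt. We ask how many votes it takes to sample from the *sharpened* target $p_0e^{\beta s}$, $\beta\ge1$, given draws from $p_0$. We show that a fixed vote budget with finite memory reaches only integer $\beta$, and that a ladder tournament, **Pref-Ladder**, reaches every positive integer with one vote per step. Two votes per step on average reach every real $\beta\ge1$. We determine the ladder's relaxation time within a factor of 2, for every atomless base distribution, bounded-above score and match schedule. We also prove a lower bound for all procedures that learn about their draws only through votes. With a tuning-free schedule, the ladder is within $O(1+\log\beta)$ of this bound on every instance whose top score has probability zero. Over targets with density at most $C\ge2$ relative to $p_0$, it attains the minimax cost of $\Theta\big(C(1+\beta/\log C)^2\big)$ votes per effective sample.

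## 1 Introduction

A common way to steer a generative model $p_0$ is to reweight it by the exponential of a score. In many applications the score cannot be evaluated, but a human or model judge can compare two candidates. Smogorghevski, Rosenfeld and Romano [1] showed that such comparisons suffice. If the judge follows the Bradley–Terry (BT) model [2] with latent score $s$, their Pref-MH chain has stationary law exactly proportional to $p_0e^s$, and it uses a fixed number of votes per step.

Score-based samplers also let the user choose how strongly to tilt. The molecular-design baselines in [1] use an exponent of 30, and the translation baseline is run at six temperatures. Pref-MH has no such parameter. A judge who prefers a good candidate to a poor one 60% of the time multiplies their relative weight by 1.5, however many votes are collected.

The obvious remedy is to apply the multi-judge rule of [1] to $\beta$ copies of one judge. This is exact, but it needs on the order of $\beta^2$ votes per proposal, including proposals that one vote could have dismissed. We therefore ask: *how many votes does it take to sample from a sharper target than the judge's own, and which sampler achieves that number?*

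### Preview of Pref-Ladder and key contributions

We first show two limits of fixed budgets. Only integer exponents are attainable (Thm. 1), and every fixed-budget accept/reject rule pays a factor $\beta^2$ (Thm. 2).

Our sampler works like the ladder of a sports club. Candidates occupy rungs $1,\dots,\beta$. In each step two neighbours play a one-vote match and the winner takes the higher rung. New draws from $p_0$ challenge the bottom rung. In equilibrium, rung $j$ holds an exact sample from $p_0e^{js}$ (Thm. 3).

Our main technical result determines how fast this system mixes. Its relaxation time lies between $\Lambda$ and $2\Lambda$, where $1/\Lambda$ is the decay rate of a single particle with explicit jump rates. The autocorrelation time of the top rung has a closed form of similar accuracy (Thm. 4).

We then bound the cost of every vote-based procedure, including adaptive, non-reversible and inexact ones (Thm. 5). The ladder matches this bound up to a logarithm instance by instance (Cor. 2), and up to a constant in the minimax sense (Cor. 3). For a smooth score with a nondegenerate maximum in dimension at least five, it saves a factor $\beta^2$ over all fixed-budget accept/reject rules with the same proposals. Its number of votes is then of the same order as the number of draws used by rejection sampling with *known* scores (Sec. 4).

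**Related work.** A BT vote implements Barker's acceptance rule [3], as observed by Sanborn and Griffiths [4]. Pref-Ladder is parallel tempering [5] with Barker swaps, unit spacing and no local moves. Without new entrants it is the gladiator chain [6], whose spectral gap is bounded by Greaves and Zhu's proof of Fill's conjecture [7]. That bound is uniform in the scores, which is impossible once candidates enter and leave. Gap bounds for parallel tempering have been derived from decompositions into modes [8, 9] and from the partition function [10]. Convergence rates are also known under an assumption of efficient local exploration [11]. We know of no earlier bound that is sharp up to a universal constant for every target, and of no earlier study of the vote complexity of sharpening. Appendix A credits the techniques we use.

## 2 Problem Setup and Background

Let $p_0$ be a base distribution on $\mathcal X$ from which we can draw independently, and write $w=e^s$. A vote on $(x,y)$ selects $y$ with probability
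$$\frac{w(y)}{w(x)+w(y)},$$
independently of earlier votes. In [1], $w(x)$ is proportional to the probability that $x$ has the desired property, so $w$ is bounded. Votes do not depend on its scale. We therefore normalize it so that $0<w\le1$ and its essential supremum under $p_0$ is 1. For $b\ge0$, define
$$Z_b=\mathbb E_{p_0}[w^b],\qquad \pi_b(dx)=\frac{w(x)^b}{Z_b}\,p_0(dx).$$
Pref-MH targets $\pi_1$, and we target $\pi_\beta$. The *coverage* $1/Z_\beta$ is the essential supremum of $d\pi_\beta/dp_0$. It is also the expected number of draws used by rejection sampling when $w$ is known.

Our upper bounds hold for every $p_0$. Our lower bounds on cost assume that $p_0$ is atomless, which models a generator that does not repeat itself.

**Measuring efficiency.** A kernel $P$ that is reversible with respect to $\mu$ has Dirichlet form $\mathcal E(F)=\langle F,(I-P)F\rangle_\mu$ and relaxation time $t_{\rm rel}=\sup_F\operatorname{Var}(F)/\mathcal E(F)$. If the stationary chain outputs $x^{(t)}\sim\pi_\beta$ at step $t$, its autocorrelation time is
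$$\tau=\sup_{f\in L^2(\pi_\beta)}\ \lim_{T\to\infty}\frac{T\operatorname{Var}\big(\frac1T\sum_{t\le T}f(x^{(t)})\big)}{\operatorname{Var}_{\pi_\beta}(f)}.$$
Its *cost*, in votes per effective sample, is $\tau$ times the expected number of votes per step.

We use a standard consequence of the spectral theorem (see [12]). The asymptotic variance of an observable $G$ equals
$$2\sup_F\frac{\operatorname{Cov}(G,F)^2}{\mathcal E(F)}-\operatorname{Var}(G).\tag{1}$$
If $P$ is positive semidefinite, all autocovariances are nonnegative. The limit defining $\tau$ is then an upper bound for every finite $T$.

## 3 Proposed Method: Exact Sharpening from Preference-Based Judges

### 3.1 Limits of fixed-budget sharpening

With finite memory and a fixed budget, most exponents cannot be reached, even when there are only two candidates.

**Theorem 1 (Only integer exponents).** *Let $\mathcal X=\{a,b\}$ with $p_0(a),p_0(b)>0$. Consider a Markov chain on a finite set whose states are labelled by elements of $\mathcal X$. Suppose each transition is generated from at most $N$ votes and private randomness, by a rule that does not depend on $s$. Suppose also that, for all $s(b)-s(a)$ in an open interval, the chain has a unique stationary distribution and its stationary label has law $\pi_\beta$. Then $\beta$ is an integer.* (Proof: Appx. C.1.)

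Exact accept/reject rules do exist for integer $\beta$, but all of them are expensive.

**Theorem 2 (Cost of accept/reject rules).** *Let $p_0$ be atomless and let $\beta\ge1$ be an integer. Consider a chain that proposes from $p_0$ and decides using $N$ votes between the current and proposed states. If its acceptance rule satisfies detailed balance with respect to $\pi_\beta$ for every score, then*
$$N\tau\ \ge\ \beta^2/Z_{\beta/2}.$$
(Proof: Appx. C.2.)

This covers the multi-judge rule of [1], with any number of votes per copy of the judge.

### 3.2 A one-vote ladder construction

The ratio of consecutive targets $\pi_j$ and $\pi_{j-1}$ is proportional to $w$. Take one sample from each and reveal only the unordered pair $\{x,y\}$. The probability that $y$ came from $\pi_j$ is $w(y)/(w(x)+w(y))$, which is the law of one vote. A single vote therefore performs an exact Gibbs update of the order of the pair.

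> **Algorithm 1: Pref-Ladder**
>
> **Input:** a height $L\ge1$, a schedule $c_1,\dots,c_L>0$ summing to 1, and items $x_1,\dots,x_L$.
>
> **Repeat:**
> 1. Choose $j\in\{1,\dots,L\}$ with probability $c_j$. If $j=1$, draw a new $x_0\sim p_0$.
> 2. Request one vote on $(x_{j-1},x_j)$.
> 3. Put the winner on rung $j$ and the loser on rung $j-1$. Discard any item on rung 0.
> 4. Output $x_L$.

For $L=1$, this is one-vote Pref-MH with proposals from $p_0$.

**Theorem 3 (Exactness of the ladder).** *The kernel of Algorithm 1 is reversible and positive semidefinite with respect to $\mu=\pi_1\otimes\cdots\otimes\pi_L$.* (Proof: Appx. C.3.)

### 3.3 Convergence rate

Define
$$\Lambda=\max_{\phi\ne0}\frac{\sum_{j=1}^L\phi_j^2/Z_j}{\sum_{j=1}^Lc_j(\phi_j-\phi_{j-1})^2/Z_{j-1}},\qquad R=\frac1{Z_L}\sum_{j=1}^L\frac{Z_{j-1}}{c_j},\tag{2}$$
where $\phi\in\mathbb R^L$ and $\phi_0=0$.

To interpret $\Lambda$, consider one particle that jumps from $j-1$ to $j$ at rate $c_j$, jumps back at rate $c_jZ_j/Z_{j-1}$, and is killed at 0. Its survival probability decays at rate $1/\Lambda$. Informally, the next theorem says that the whole ladder relaxes in the time it takes to lose one item of top score.

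**Theorem 4 (Sharp rates).** *For every $p_0$, score and schedule, Algorithm 1 satisfies $t_{\rm rel}\le2\Lambda$ and $\tau\le4R-1$. If $p_0$ is atomless, then*
$$\Lambda\le t_{\rm rel}\le2\Lambda,\qquad 2R-1\le\tau\le4R-1 .$$
(Proof: Appx. C.4.)

The factor 2 is attained when $L=1$ and $w\equiv1$. The difficulty in the proof is that losing a constant at each rung would lose a factor exponential in $L$. We prove a one-rung inequality whose losses telescope, so the factor 2 is paid only once.

**Corollary 1 (Convergence of the ladder).** *If the rungs start as independent draws from $p_0$, the law of the ladder converges to $\mu$ in total variation. From any start, $t$ steps multiply the $\chi^2$-divergence from $\mu$ by at most $e^{-t/\Lambda}$.*

Appendix C.4 also proves two extensions. First, Theorem 4 holds unchanged with Metropolis swaps, so it applies to ordinary equally spaced parallel tempering. Second, the bottom match may be replaced by any Pref-MH kernel for $\pi_1$ with spectral gap $\delta>0$, such as one with local proposals. The upper bounds then hold with $Z_0$ replaced by $Z_1/\delta$.

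Non-integer exponents become attainable when the number of votes is allowed to be random. Appendix B gives the modified match.

**Proposition 1 (Real exponents).** *Let $\beta\ge1$, $L=\lfloor\beta\rfloor$ and $r=\beta/L$. The ladder of Appendix B is reversible and positive semidefinite with respect to $\bigotimes_{j=1}^L\pi_{rj}$. From every state, a step uses at most two votes in expectation. Its cost is at most*
$$\frac{16}{Z_\beta}\sum_{j=1}^L\frac{Z_{r(j-1)}}{c_j}.$$
(Proof: Appx. C.5.)

### 3.4 Optimality

We compare the ladder with a class much larger than Markov chains. A *vote-based procedure* has unlimited independent draws $X_1,X_2,\dots$ from $p_0$. It also has $k$ starting items of any joint law, independent of the draws. It knows items only by their indices. It requests votes adaptively, using private randomness, and stops almost surely. It then assigns probability weights to finitely many items, which defines a random measure $\hat\pi$. The procedure may be designed for the particular instance.

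The procedure has *effective size $n$* if
$$\mathbb E\big(\hat\pi(f)-\pi_\beta(f)\big)^2\le\operatorname{Var}_{\pi_\beta}(f)/n\qquad\text{for all }f\in L^2(\pi_\beta).\tag{3}$$
Consider sequences of procedures with fixed $k$, in which the $n$th has effective size $n$ and uses $V_n$ votes in expectation. Let $\mathrm{OPT}$ be the infimum of $\liminf V_n/n$ over all $k$ and all such sequences.

This class includes sequential acceptance rules, knockout tournaments and reweighting by fitted BT scores. It also includes the stationary ladder run for $\lceil n\tau\rceil$ steps, so $\mathrm{OPT}$ is at most the ladder's cost.

**Theorem 5 (Lower bound for all vote-based procedures).** *If $p_0$ is atomless and $\beta\ge1$, then*
$$\mathrm{OPT}\ \ge\ \frac1{17Z_\beta}\,\mathbb E_{p_0}\!\left[\Big(\frac{1-w^\beta}{1-w}\Big)^2\mathbf 1\{w<1\}\right].$$
(Proof: Appx. C.6.)

One schedule, which requires no knowledge of the instance, nearly attains this bound.

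**Corollary 2 (Instance optimality up to a logarithm).** *Let $p_0$ be atomless with $p_0(w=1)=0$, and let $\beta\ge1$. Put $K_\beta=Z_\beta^{-1}\sum_{j=1}^{\lfloor\beta\rfloor}jZ_{j-1}$. The ladder with $c_j\propto1/j$ satisfies*
$$K_\beta/17\ \le\ \mathrm{OPT}\ \le\ \mathrm{cost}\ \le\ 16(1+\log\beta)K_\beta .$$

In the worst case over instances of given coverage, the logarithm disappears.

**Corollary 3 (Minimax optimality).** *Let $C\ge2$, $\beta\ge1$ and $\Psi=C(1+\beta/\log C)^2$. The ladder with $c_j\propto C^{-j/(2\lfloor\beta\rfloor)}$ has cost at most $64\Psi$ on every instance with coverage at most $C$. One such instance has $\mathrm{OPT}\ge\Psi/1088$.*

Both corollaries are proved in Appx. C.7.

### 3.5 Composing multiple judges

Suppose judges $J_1,\dots,J_m$ have weights $w_1,\dots,w_m$ with values in $(0,1]$. The target is now proportional to $p_0\prod_iw_i^{\beta_i}$, for positive integers $\beta_i$. Take $L=\sum_i\beta_i$. Let $J_1$ referee the lowest $\beta_1$ matches, $J_2$ the next $\beta_2$, and so on. Write $W_j$ for the product of the referees' weights over matches $1,\dots,j$, and use $Z_j=\mathbb E_{p_0}W_j$ in (2).

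**Theorem 6 (Multi-judge ladder).** *This ladder uses one vote per step and is reversible with respect to $\bigotimes_{j=1}^L(W_jp_0/Z_j)$. It satisfies $t_{\rm rel}\le2^m\Lambda$ and $\tau\le2^{m+1}R$.* (Proof: Appx. C.8.)

## 4 A Worked Example

Suppose $p_0$ is atomless and $p_0(s\ge-u)\asymp u^a$ for $0<u\le1$, where $a>0$. A smooth score with an isolated nondegenerate maximum in a $d$-dimensional latent space gives $a=d/2$, provided $p_0$ has a positive continuous density there. Then
$$Z_b=\int_0^\infty be^{-bu}\,p_0(s\ge-u)\,du\asymp b^{-a}\qquad(b\ge1).$$
Theorems 2, 4 and 5 give the following orders as the integer $\beta$ grows. The ladder uses $c_j\propto j^{-a/2}$.

| | Any vote-based procedure (at least) | Pref-Ladder | Fixed-budget accept/reject (at least) | Rejection sampling with known scores (draws) |
|---|---|---|---|---|
| $a<2$ | $\beta^2$ | $\beta^2$ | $\beta^{a+2}$ | $\beta^a$ |
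| $a=2$ | $\beta^2\log\beta$ | $\beta^2\log^2\beta$ | $\beta^4$ | $\beta^2$ |
| $a>2$ | $\beta^a$ | $\beta^a$ | $\beta^{a+2}$ | $\beta^a$ |

The ladder is optimal up to a constant except possibly at $a=2$. For $a>2$, replacing scores by votes costs only a constant factor. Most entrants leave after a few matches, and the matches on high rungs are spent on the rare candidates that might belong at the top.

## 5 Discussion

Pref-Ladder gives preference-based sampling an adjustable exponent while keeping it exact. Its advantage over accept/reject rules comes from retaining several candidates and comparing those of similar quality.

Our results are theoretical and assume that the BT model holds exactly. Cost refers to the worst square-integrable observable and excludes burn-in, both for the ladder and for its competitors. Theorem 5 does not cover procedures that inspect or edit candidates, and local proposals can do better on structured problems. We leave open the logarithmic gap in Corollary 2, the need for the factor $2^m$ in Theorem 6, and the optimal cost for $0<\beta<1$.

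## Appendix A: Additional Related Work

**Spectral gaps.** The proof of Theorem 4 follows the martingale method [13, 14]. Angles between projections are used to bound gaps in [15] and, for adjacent transpositions, in [7]. Lemma 1 is a counterpart for Barker's rule of Liu's result on the Metropolis independence sampler [16]. What we add is the constant in Lemma 1 and the observation that it telescopes. The reduction to one particle resembles Aldous's spectral gap identity [17] and its versions with reservoirs [18]. Here, however, the swap rates depend on the items being swapped.

**Bernoulli factories.** Theorem 1 adapts the observation of Mossel and Peres that finite automata simulate only rational functions of a coin's bias [19]. The coefficient comparison in Theorem 2 comes from the optimality proof in [1]. Appendix B uses Mendo's factory for fractional powers [20]. The cascade of [21] multiplies unknown odds using a random number of flips. Applied to $\beta$ copies of a judge, with proposals from $p_0$, it is one of the procedures covered by Theorem 5.

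**Comparisons and sharpening.** Changing one item at a time, as in the proof of Theorem 5, is standard for bandits [22]. The hard instance in Corollary 3 is a comparison version of the most-biased-coin problem [23]. Fotakis, Kalavasis and Tzamos [24] sample perfectly from the unsharpened BT weights of a finite set. Replica exchange has been used to sharpen language models whose likelihoods are available [25].

## Appendix B: Pref-Ladder with a Real Exponent

Let $L=\lfloor\beta\rfloor$ and $r=\beta/L=1+\theta$, so that $0\le\theta<1$. Replace steps 2 and 3 of Algorithm 1 by the following match. Any item left on rung 0 is still discarded.

> **Algorithm 2: Match with exponent $1+\theta$**
> 1. Request one vote. If the lower item loses, keep the order and stop.
> 2. If $\theta=0$, swap and stop.
> 3. For $\ell=1,2,\dots$, request one vote. If the lower item wins, swap and stop. Otherwise, with probability $\theta/\ell$, keep the order and stop.

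## Appendix C: Mathematical Proofs

### C.1 Proof of Theorem 1

Put $t=w(b)/w(a)$. Every transition probability is a polynomial in $t/(1+t)$. By the Markov chain tree theorem, a unique stationary distribution is proportional to a nonzero vector of fixed polynomials in the transition probabilities. The stationary odds $t^\beta p_0(b)/p_0(a)$ therefore agree with a rational function of $t$ on an interval.

Thus $t^\beta V(t)=U(t)$ on that interval, for nonzero polynomials $U$ and $V$. Both sides are analytic on $(0,\infty)$, so the identity holds there. Letting $t\to\infty$ gives $\beta=\deg U-\deg V$. ∎

### C.2 Proof of Theorem 2

Fix $x\ne y$ and put $t=w(y)/w(x)$. Group the outcomes by the number $k$ of votes for $y$. The acceptance probabilities are
$$\alpha(x,y)=\frac{\sum_ka_kt^k}{(1+t)^N},\qquad \alpha(y,x)=\frac{\sum_kb_kt^k}{(1+t)^N},\qquad 0\le a_k,b_k\le\binom Nk .$$
Detailed balance says $\alpha(x,y)=t^\beta\alpha(y,x)$ for all $t>0$. Hence $a_k=b_{k-\beta}$, where coefficients outside $\{0,\dots,N\}$ are zero. It follows that $a_k^2\le\binom Nk\binom N{k-\beta}$. For $z=e^\lambda$, Cauchy–Schwarz gives
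$$\sum_ka_kt^k\le(1+tz)^{N/2}\,(t/z)^{\beta/2}\,(1+t/z)^{N/2}.$$
Moreover,
$$\frac{(1+tz)(1+t/z)}{(1+t)^2}=1+\frac{t\,(z+z^{-1}-2)}{(1+t)^2}\le\cosh^2(\lambda/2)\le e^{\lambda^2/4}.$$
Taking $\lambda=2\beta/N$ yields $\alpha(x,y)\le t^{\beta/2}e^{-\beta^2/(2N)}$.

Let $A\subseteq\{w\ge1-\eta\}$ have positive mass. From any point of $A$, the chain moves with probability at most
$$\alpha_\eta=\min\big\{1,\ (1-\eta)^{-\beta/2}Z_{\beta/2}\,e^{-\beta^2/(2N)}\big\}.$$
Thus $\mathcal E(\mathbf 1_A)\le\alpha_\eta\pi_\beta(A)$. Formula (1) with $F=G=\mathbf 1_A$ gives $\tau\ge2(1-\pi_\beta(A))/\alpha_\eta-1$.

Since $p_0$ is atomless, we may send both $\pi_\beta(A)$ and $\eta$ to zero. This gives $\tau\ge2/\alpha_0-1\ge1/\alpha_0$. Finally, $Ne^{\beta^2/(2N)}\ge e\beta^2/2\ge\beta^2$. ∎

### C.3 Proof of Theorem 3

Add an independent coordinate $x_0\sim p_0$ and work in $L^2(p_0\otimes\mu)$. The pair $(x_{j-1},x_j)=(x,y)$ has density proportional to $(w(x)w(y))^{j-1}w(y)$ with respect to $p_0\otimes p_0$. The first factor is symmetric. Conditional expectation given the unordered pair and all other coordinates is therefore
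$$S_jF=\frac{w(y)F(\dots,x,y,\dots)+w(x)F(\dots,y,x,\dots)}{w(x)+w(y)}.$$
So $S_j$ is an orthogonal projection, and it is also the transition operator of a match at rung $j$. For $F$ and $G$ that do not depend on $x_0$, we have $\langle G,PF\rangle=\sum_jc_j\langle G,S_jF\rangle$. This form is symmetric and positive semidefinite. ∎

In particular,
$$\mathcal E(F)=\sum_{j=1}^Lc_j\mathcal E_j(F),\qquad\text{where }\ \mathcal E_j(F)=\|(I-S_j)F\|^2 .$$

### C.4 Proof of Theorem 4 and Corollary 1

Define $Y_j=\mathbb E_{p_0}[w^j/(1+w)]$ and $\gamma_j=Y_j/Z_{j-1}$. Since $w\le1$ and $Y_{j-1}+Y_j=Z_{j-1}$,
$$Z_j/2\le Y_j\le Z_j,\qquad 1-\gamma_j=Y_{j-1}/Z_{j-1}.\tag{4}$$

**Lemma 1 (One match).** *If $g$ is a function of $x_j$ alone, then $\mathcal E_j(g)\ge\gamma_j\operatorname{Var}_{\pi_j}(g)$.*

*Proof.* At $(x_{j-1},x_j)=(x,y)$ we have
$$(I-S_j)g=\frac{w(x)}{w(x)+w(y)}\big(g(y)-g(x)\big).$$
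Square, integrate and symmetrize in $x$ and $y$ to get
$$\mathcal E_j(g)=\frac1{2Z_{j-1}Z_j}\iint\frac{w(x)^jw(y)^j}{w(x)+w(y)}\big(g(x)-g(y)\big)^2p_0(dx)\,p_0(dy).\tag{5}$$
For $a,b\in(0,1]$, we have $(1+a)(1+b)-2(a+b)=(1-a)(1-b)\ge0$. With $v=w^j/(1+w)$, this gives
$$\mathcal E_j(g)\ge\frac1{Z_{j-1}Z_j}\iint v(x)v(y)\big(g(x)-g(y)\big)^2p_0(dx)\,p_0(dy)=\frac{2Y_j}{Z_{j-1}Z_j}\min_{t\in\mathbb R}\int v\,(g-t)^2\,dp_0 .$$
Now use $v\ge w^j/2$. ∎

Let $Q_j$ be conditional expectation given $(x_j,\dots,x_L)$. Thus $Q_0=I$, and $Q_{L+1}$ is the mean. For $F\in L^2(\mu)$, put $D_j=\|(Q_j-Q_{j+1})F\|$. Then $D_0=0$ and $\operatorname{Var}(F)=\sum_{j=1}^LD_j^2$.

**Lemma 2 (One rung).** *For $1\le j\le L$,*
$$\sqrt{Y_j}\,D_j-\sqrt{Y_{j-1}}\,D_{j-1}\le\sqrt{Z_{j-1}\mathcal E_j(F)}.\tag{6}$$

*Proof.* Write $S=S_j$, $Q=Q_j$ and $\gamma=\gamma_j$. Let $\mathcal H$ be the range of the projection $\Pi=Q_{j-1}-Q_{j+1}$. It consists of the functions of $(x_{j-1},\dots,x_L)$ that have mean zero given the rungs above $j$.

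The operator $S$ commutes with $Q_{j-1}$, because they act on disjoint coordinates of a product space. Also $SQ_{j+1}=Q_{j+1}S=Q_{j+1}$. So $S$ commutes with $\Pi$, as does $Q$.

Let $g\in\mathcal H$ satisfy $Qg=g$. Applying Lemma 1 with the rungs above $j$ held fixed, and then integrating, gives $\|Sg\|^2\le(1-\gamma)\|g\|^2$. Hence, if $H\in\mathcal H$ satisfies $SH=H$, then
$$\|QH\|^2=\langle H,SQH\rangle\le\sqrt{1-\gamma}\,\|H\|\,\|QH\|.$$
Therefore $\|QH\|\le\sqrt{1-\gamma}\,\|H\|$ and $\|(I-Q)H\|\ge\sqrt\gamma\,\|H\|$. So the functional
$$\Phi(H)=\sqrt\gamma\,\|QH\|-\sqrt{1-\gamma}\,\|(I-Q)H\|$$
is nonpositive on such $H$.

The triangle inequality and Cauchy–Schwarz show that $\Phi$ is 1-Lipschitz. Consequently,
$$\sqrt\gamma\,D_j-\sqrt{1-\gamma}\,D_{j-1}=\Phi(\Pi F)\le\Phi(S\Pi F)+\|\Pi(I-S)F\|\le\sqrt{\mathcal E_j(F)}.$$
Multiply by $\sqrt{Z_{j-1}}$ and use (4). ∎

**Upper bounds.** Put $\phi_k=\sum_{j\le k}\sqrt{Z_{j-1}\mathcal E_j(F)}$. The left side of (6) telescopes, so $\sqrt{Y_k}\,D_k\le\phi_k$. Using (4), we have
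$$D_k^2\le\frac{2\phi_k^2}{Z_k},\qquad\sum_j\frac{c_j(\phi_j-\phi_{j-1})^2}{Z_{j-1}}=\mathcal E(F).\tag{7}$$
Summing over $k$ gives $\operatorname{Var}(F)\le2\Lambda\,\mathcal E(F)$.

Cauchy–Schwarz gives $\phi_L^2\le Z_LR\,\mathcal E(F)$. For a function $f$ of $x_L$, it follows that
$$\operatorname{Cov}(f,F)^2\le\operatorname{Var}(f)\,D_L^2\le2R\operatorname{Var}(f)\,\mathcal E(F).$$
Formula (1) now gives $\tau\le4R-1$.

**Lower bounds.** Choose sets $A_n\subseteq\{w\ge1-1/n\}$ with $0<p_0(A_n)\to0$, and let $f_n=\mathbf 1_{A_n}/\sqrt{p_0(A_n)}$. Then $\operatorname{Var}_{\pi_j}(f_n)\to1/Z_j$ for each $j$.

For $g=f_n$, the integral in (5) is twice the integral over $x\in A_n$, $y\notin A_n$. Its kernel is at most $w(y)^j$. Hence $\mathcal E_j(f_n(x_j))\le1/Z_{j-1}$.

For any $\phi$, let $F_n=\sum_j\phi_jf_n(x_j)$. The function $F_n-(\phi_j-\phi_{j-1})f_n(x_j)$ is symmetric in $(x_{j-1},x_j)$, so $S_j$ fixes it. Therefore
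$$\mathcal E(F_n)\le\sum_j\frac{c_j(\phi_j-\phi_{j-1})^2}{Z_{j-1}},\qquad\operatorname{Var}(F_n)\to\sum_j\frac{\phi_j^2}{Z_j}.$$
This proves $t_{\rm rel}\ge\Lambda$.

Now take $\phi_k=\sum_{j\le k}Z_{j-1}/c_j$. Then $\mathcal E(F_n)\le\phi_L=Z_LR$ and $\operatorname{Cov}(f_n(x_L),F_n)=\phi_L\operatorname{Var}_{\pi_L}(f_n)$. By (1),
$$\tau\ge2\phi_L\operatorname{Var}_{\pi_L}(f_n)-1\longrightarrow2R-1.\qquad∎$$

**Proof of Corollary 1.** On mean-zero functions, the spectrum of $P$ lies in $[0,1-1/(2\Lambda)]$. This gives the $\chi^2$ bound. Since $w>0$, the law $p_0^{\otimes L}$ has a density with respect to $\mu$. Approximate it in $L^1$ by bounded densities, and use the fact that $P$ contracts $L^1$. ∎

**The two extensions.** Metropolis swaps only increase each $\mathcal E_j$, so the upper bounds persist. They replace the kernel in (5) by $(w(x)w(y))^{j-1}\min\{w(x),w(y)\}$. This is still at most $w(y)^j$, so the lower bounds persist too.

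A bottom kernel with gap $\delta$ satisfies $\mathcal E_1(F)\ge\delta D_1^2$. This gives (6) for $j=1$ with $Z_1/\delta$ in place of $Z_0$, and the rest of the upper-bound proof is unchanged.

### C.5 Proof of Proposition 1

Let $p$ be the probability that the lower item wins a vote. Once step 3 of Algorithm 2 starts, it reaches round $\ell$ with probability $(1-p)^{\ell-1}\prod_{i<\ell}(1-\theta/i)$. By the binomial series, these probabilities sum to $p^{\theta-1}$. Each round that is reached causes a swap with probability $p$. The whole match therefore swaps with probability $p^{1+\theta}=p^r$, and it uses at most $1+p^\theta\le2$ votes in expectation.

Let $S_j$ be the projection of C.3 for the weight $w^r$. It swaps with probability $p^r/\lambda$, where $\lambda=p^r+(1-p)^r\in[\frac12,1]$. The match operator is thus $I-\lambda(I-S_j)$. Since $\lambda$ depends only on the unordered pair, it commutes with $S_j$.

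The operator is therefore self-adjoint and positive semidefinite, and its Dirichlet form is at least $\frac12\mathcal E_j$. Applying C.4 to $w^r$ gives $\tau\le8Z_\beta^{-1}\sum_jZ_{r(j-1)}/c_j$. Multiply by two votes per step. ∎

### C.6 Proof of Theorem 5

Fix $k$ and a sequence of procedures as in Section 3.4. Write $\pi=\pi_\beta$ and $\rho=w^\beta/Z_\beta$. For the $n$th procedure, let $\omega_i$ be the weight given to $X_i$, set to zero if the run does not stop. Let $N_i$ be the number of votes involving $X_i$.

Let $\mathbb P_{i,x}$ be the joint law of the other items, the private randomness and the vote outcomes when $X_i$ is set to $x$. The procedure knows items only by index, so $\omega_i$ and $N_i$ are functions of these variables alone. Define
$$\rho_n(x)=\sum_i\mathbb E_{i,x}\omega_i,\qquad \sigma_n(x)=\sum_i\mathbb E_{i,x}\omega_i^2,\qquad \nu_n(x)=\sum_i\mathbb E_{i,x}N_i .$$
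Each vote involves at most two items, so $\int\nu_n\,dp_0\le2V_n$.

**The weights are spread out.** Partition a measurable set $B$ into finitely many sets $B_a$. Apply (3) to $f=\sum_a\pm\mathbf 1_{B_a}$ and average over independent uniform signs:
$$\mathbb E\sum_a\big(\hat\pi(B_a)-\pi(B_a)\big)^2\le\pi(B)/n .$$
By Minkowski's inequality,
$$\Big(\mathbb E\sum_a\hat\pi(B_a)^2\Big)^{1/2}\le\sqrt{\pi(B)/n}+\Big(\sum_a\pi(B_a)^2\Big)^{1/2}.$$
Since $\pi$ is atomless, the last term can be made arbitrarily small. Since the weights are nonnegative, $\sum_a\hat\pi(B_a)^2$ is at least the sum of the squared weights of the items in $B$. That sum therefore has expectation at most $\pi(B)/n$. As $B$ is arbitrary,
$$\sigma_n\le\rho/n\qquad p_0\text{-a.e.}\tag{8}$$
Taking $B=\mathcal X$ and applying Cauchy–Schwarz also shows that the starting items have expected total weight at most $\sqrt{k/n}$.

**The weights have the right mean.** For bounded $f$, we have $\mathbb E\sum_i\omega_if(X_i)=\int f\rho_n\,dp_0$. Applying (3) to $f=\operatorname{sign}(\rho_n-\rho)$ gives
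$$\|\rho_n-\rho\|_{L^1(p_0)}\le(1+\sqrt k)/\sqrt n.\tag{9}$$

**Different weights require votes.** Fix $x$ and $y$ with $u=s(y)-s(x)>0$, and put
$$h_i=\int\Big(\sqrt{d\mathbb P_{i,x}}-\sqrt{d\mathbb P_{i,y}}\Big)^2 .$$
This squared Hellinger distance is at most the KL divergence, and at most twice the total variation distance. We bound both.

Replacing $x$ by $y$ shifts the log-odds of a vote involving $X_i$ by at most $u$, and affects no other vote. The function $a\mapsto\log(1+e^a)$ has second derivative at most $1/4$, so each such vote has KL divergence at most $u^2/8$. By the chain rule,
$$\mathrm{KL}(\mathbb P_{i,x}\|\mathbb P_{i,y})\le\frac{u^2}8\,\mathbb E_{i,x}N_i.$$
The two runs can also be coupled until the first vote involving $X_i$. Their total variation distance is thus at most $\mathbb P_{i,x}(N_i\ge1)\le\mathbb E_{i,x}N_i$. Together,
$$h_i\le\min\{2,u^2/8\}\,\mathbb E_{i,x}N_i\le\kappa(1-e^{-u})^2\,\mathbb E_{i,x}N_i,\qquad\kappa=\frac2{(1-e^{-4})^2}<\frac{17}8 .$$
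The second inequality is immediate for $u\ge4$. For $u\le4$, it holds because $u/(1-e^{-u})$ is increasing.

By Cauchy–Schwarz,
$$(\mathbb E_{i,y}\omega_i-\mathbb E_{i,x}\omega_i)^2\le2h_i\big(\mathbb E_{i,x}\omega_i^2+\mathbb E_{i,y}\omega_i^2\big).$$
Take square roots, sum over $i$ and apply Cauchy–Schwarz again. Whenever $\rho_n(x)$ and $\rho_n(y)$ are finite, this gives
$$\big(\rho_n(y)-\rho_n(x)\big)^2\le2\kappa\Big(1-\frac{w(x)}{w(y)}\Big)^2\big(\sigma_n(x)+\sigma_n(y)\big)\,\nu_n(x).\tag{10}$$

**Conclusion.** Pass to a subsequence along which $V_n/n$ tends to its lower limit and, by (9), $\rho_n\to\rho$ almost everywhere. Let $\Omega$ be a set of full measure on which this convergence holds, and on which $\rho_n<\infty$ and (8) hold for every $n$. For $x,y\in\Omega$ with $w(x)<w(y)$, inequalities (8) and (10) give
$$\liminf_n\frac{\nu_n(x)}n\ge\frac{(\rho(y)-\rho(x))^2}{2\kappa\,(\rho(x)+\rho(y))\,(1-w(x)/w(y))^2}.$$
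Let $w(y)\to1$ within $\Omega$, and use $\rho\le1/Z_\beta$. For every $x\in\Omega$ with $w(x)<1$, we obtain
$$\liminf_n\frac{\nu_n(x)}n\ge\frac1{4\kappa Z_\beta}\Big(\frac{1-w(x)^\beta}{1-w(x)}\Big)^2 .$$
The theorem follows from Fatou's lemma, since $V_n\ge\frac12\int\nu_n\,dp_0$ and $8\kappa<17$. ∎

### C.7 Proofs of Corollaries 2 and 3

**Corollary 2.** Let $L=\lfloor\beta\rfloor$. For $w<1$,
$$\Big(\frac{1-w^\beta}{1-w}\Big)^2\ge(1+w+\dots+w^{L-1})^2\ge\sum_{j=1}^Ljw^{j-1}.$$
Theorem 5 therefore gives $\mathrm{OPT}\ge K_\beta/17$. The upper bound follows from Proposition 1, because $1/c_j\le j(1+\log L)$ and $Z_{r(j-1)}\le Z_{j-1}$. ∎

**Corollary 3.** We use the bounds
$$\tfrac12(1+1/u)\le\frac1{1-e^{-u}}\le1+1/u\qquad(u>0).$$
Put $\xi=C^{-1/(2L)}$, so that $1/c_j\le\xi^{1-j}/(1-\xi)$. For $0\le j\le L$, Jensen's inequality gives $Z_{rj}\le Z_\beta^{j/L}$, and hence $Z_{rj}/Z_\beta\le C\xi^{2j}$. By Proposition 1, the cost is at most
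$$\frac{16C}{(1-\xi)^2}\le16C\Big(1+\frac{2L}{\log C}\Big)^2\le64\Psi .$$

For the lower bound, let $p_0$ be atomless. Set $w=1$ on a set of mass $1/C$, and $w=C^{-1/\beta}$ elsewhere. Then $1/C\le Z_\beta\le2/C$, and Theorem 5 gives
$$\mathrm{OPT}\ge\frac C{34}\cdot\frac{(1-1/C)^3}{(1-C^{-1/\beta})^2}\ge\frac{\Psi}{34\cdot8\cdot4}=\frac\Psi{1088}.\qquad∎$$

### C.8 Proof of Theorem 6

Let $u_j$ be the weight of the referee of match $j$, so that $W_j=W_{j-1}u_j$ and $W_0=1$. The pair $(x_{j-1},x_j)=(x,y)$ has density proportional to $W_{j-1}(x)W_{j-1}(y)u_j(y)$. The argument of C.3 therefore proves reversibility.

The kernel in (5) becomes $W_j(x)W_j(y)/(u_j(x)+u_j(y))$. Define
$$Y_j^-=\mathbb E_{p_0}\frac{W_j}{1+u_j},\qquad Y_{j-1}^+=\mathbb E_{p_0}\frac{W_{j-1}}{1+u_j}.$$
These sum to $Z_{j-1}$. The proofs of Lemmas 1 and 2, with $v=W_j/(1+u_j)$, give
$$\sqrt{Y_j^-}\,D_j\le\sqrt{Y_{j-1}^+}\,D_{j-1}+\sqrt{Z_{j-1}\mathcal E_j(F)}.$$
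If matches $j$ and $j+1$ have the same referee, then $Y_j^+=Y_j^-$. At each of the $m-1$ changes of referee, $Y_j^+\le Z_j\le2Y_j^-$.

Iterating gives $\sqrt{Y_k^-}\,D_k\le2^{(m-1)/2}\phi_k$, with $\phi_k$ as in (7). Hence $D_k^2\le2^m\phi_k^2/Z_k$. The argument following (7) then gives both bounds. ∎
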